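\documentclass[10pt,a4paper,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{Equilibrium of the Stratonovich Dynamical Low-Rank Particle System:\\ a Gibbs Law, and a Sharp Threshold in the Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we determine what the rank-$k$, $M$-particle Stratonovich system of \cite{further} samples at large times. We treat two classes of SDEs in $\R^d$: centered reversible Ornstein--Uhlenbeck processes with non-degenerate noise, and confining gradient dynamics with constant isotropic noise. For $k<d$ and $M\ge k+2$, the system never loses rank and converges in law to an explicit Gibbs measure on the rank-$k$ matrices. In the Ornstein--Uhlenbeck case, with stationary variances $\lambda_1\ge\dots\ge\lambda_d$, this measure has a sharp threshold in $M$. If $\lambda_i$, $i\le k$, is separated from its neighbors by a relative gap $\delta\le1$, then the projection of the $i$-th principal direction onto the computed subspace has squared length
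\[
\Big(1-\frac1{M-k}\sum_{j>k}\frac{\lambda_j}{\lambda_i-\lambda_j}\Big)_+ +O\Big(k\sqrt{\frac{\log M}{\delta M}}\Big)
\]
with high probability, uniformly in the dimension and in the spectrum.
\end{abstract}

\section*{Introduction}

The \emph{Dynamical Low-Rank Approximation} (DLRA) \cite{koch,sapsis} evolves a surrogate $X=U^\top Y$ of rank $k$, in which both the spatial basis $U$ and the coordinates $Y$ depend on time. For stochastic differential equations (SDEs) there are several competing versions. One is the It\^o formulation of \cite{knz}. Another is the Gramian formulation, obtained in \cite{cao} and by a different route in \cite{further}. Kazashi, Nobile and Zoccolan \cite{further} also introduce a third one. They arrange $M$ realizations as the columns of a $d\times M$ matrix and project its Stratonovich equation onto the manifold of rank-$k$ matrices. They then let $M\to\infty$ formally, and ask which formulation should be preferred.

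In \cite{further} the finite particle system is only an intermediate step. It is, however, a Markov diffusion in its own right, and a computation always uses finitely many particles, often fewer than $d$. This suggests the question studied here: \emph{what does this system sample at large times, and how many particles does it need to find the principal components of the true equilibrium?}

Two recent works on DLRA are closest to this question. Bao, Wang and Wu \cite{bao} prove, under dissipativity and ellipticity, Wasserstein estimates and the existence of an invariant measure for the mean-field It\^o formulation. Finite-time Monte Carlo error bounds for a projector-splitting scheme are proved in \cite{partII}. To our knowledge, neither the invariant law of the system of \cite{further} nor a sharp particle threshold for DLRA was known. We obtain the following results.
\begin{enumerate}
\item For centered reversible Ornstein--Uhlenbeck processes with non-degenerate noise, and for confining gradient dynamics with constant isotropic noise, the system is globally well posed and ergodic when $k<d$ and $M\ge k+2$. Its invariant law is the Gibbs density of $M$ independent particles, taken with respect to the volume of the manifold (Theorem \ref{thm:gibbs}).
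\item In the Ornstein--Uhlenbeck case we compute the equilibrium eigenvalues of the empirical Gramian and, under relative gap conditions, the error of the subspace. The bounds are non-asymptotic and do not involve $d$ (Theorem \ref{thm:main}). Up to their error term, the $i$-th principal direction is absent until $M-k$ reaches $\sum_{j>k}\lambda_j/(\lambda_i-\lambda_j)$.
\end{enumerate}

The first point is the subject of Section \ref{sec:gibbs}. It rests on the known fact that the rank-$k$ matrices form a minimal submanifold \cite{bch,kozhasov}. Langevin equations on fixed-rank positive semidefinite matrices have been designed to have a prescribed Gibbs law \cite{yu}. Here the dynamics is given, and its reversibility for anisotropic noise is not built in. We deduce a criterion that separates the three formulations. In the Gaussian case with $\lambda_k>\lambda_{k+1}$, the equilibrium Gramian of the Stratonovich system tends, as $M\to\infty$, to the best rank-$k$ approximation of the true covariance, whatever the noise matrix. For the other two formulations this approximation is in general not even stationary. For non-Gaussian potentials we show that the Stratonovich system can select the direction of least variance.

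The second point is treated in Section \ref{sec:threshold}. The normalizing constant of the Gaussian law is a multiplicative spherical integral. Its exponential growth rate was found by Mergny and Potters \cite{mergny} in rank one and by Husson \cite{husson} in finite rank. These results concern $M$ proportional to $d$ and bounded spectra with a limiting distribution, and in that regime the location of our threshold is visible in their formulas. A related overlap transition, for a different Gibbs measure on frames, is analyzed in \cite{yun}. Covariances in low-rank problems typically decay and $M/d$ is arbitrary, so we need a different estimate. We dominate the Gibbs law by a product measure, up to a factor polynomial in $M$ and uniform over all spectra. One consequence concerns a single spike at rank one: as soon as either method detects the spike, the low-rank ensemble locates it better than $M$ exact samples do if $\lim d/M<1$, and worse if $\lim d/M>1$.

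\section{The Stratonovich particle system of \cite{further}}\label{sec:setting}

Throughout, $1\le k<d$ and $M\ge k+2$. We consider
\begin{equation}\label{eq:sde}
\dd X^{\mathrm{true}}_t=-D\nabla V(X^{\mathrm{true}}_t)\,\dd t+b\,\dd W_t,\qquad bb^\top=2D,
\end{equation}
where $b\in\R^{d\times m}$ is constant, with columns $b_q$, and $D$ is positive definite. We always assume one of the following conditions.
\begin{itemize}
\item[(G)] $V(x)=\frac12x^\top\Sigma^{-1}x$ with $\Sigma$ positive definite, and $D$ is arbitrary.
\item[(I)] $D$ is a multiple of the identity, $V$ is smooth, and $V(x)\ge \alpha|x|-\alpha'$ for some $\alpha,\alpha'>0$.
\end{itemize}
In both cases \eqref{eq:sde} is reversible for the density proportional to $e^{-V}$. Under (G) we denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors by $v_1,\dots,v_d$. We write $P_*$ for the orthogonal projector onto the span of $v_1,\dots,v_k$.

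Let $\Mk$ be the connected manifold of $d\times M$ matrices of rank $k$. It carries the Frobenius metric, with gradient $\nabla$, divergence $\dv$ and volume $\mathrm{vol}$. Write $X\in\Mk$ as $X=U^\top Y$ with $U\in\R^{k\times d}$, $UU^\top=I$ and $Y\in\R^{k\times M}$. Put $P_U=U^\top U$ and $P_Y=Y^\top(YY^\top)^{-1}Y$, and let $P^\perp=I-P$ for any projector $P$. The orthogonal projector onto the tangent space at $X$ is
\[
P_X[Z]=P_UZ+P_U^\perp ZP_Y,
\]
and the normal space consists of the matrices $P_U^\perp ZP_Y^\perp$. The Monte Carlo weight $1/M$ used in \cite{further} rescales the metric and does not change $P_X$.

Let $X^1,\dots,X^M$ be the columns of $X$, and set
\[
\mathcal V(X)=\sum_{i=1}^MV(X^i),\qquad G(X)=[\nabla V(X^1)\ \cdots\ \nabla V(X^M)].
\]
Summing the contributions of all particles, the system of \cite[Section 3]{further} for \eqref{eq:sde} is
\begin{equation}\label{eq:particles}
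\dd X_t=-P_{X_t}[DG(X_t)]\,\dd t+\sum_{i=1}^M\sum_{q=1}^mP_{X_t}[b_qe_i^\top]\circ\dd W^{i,q}_t .
\end{equation}
Here $(e_i)$ is the canonical basis of $\R^M$ and the $W^{i,q}$ are independent Brownian motions. The coefficients are smooth, so there is a unique strong solution until the first time it leaves every compact subset of $\Mk$ \cite[Chapter 1]{hsu}. This could happen by blow-up or by loss of rank. We work only with \eqref{eq:particles} and do not use the formal mean-field limit of \cite{further}.

\section{Equilibrium: the Gibbs law}\label{sec:gibbs}

We first write the generator of \eqref{eq:particles} in divergence form. We then compute the volume of $\Mk$ and use it to exclude loss of rank. Finally we examine the invariant law for large $M$ and fixed $d$.

\subsection{The generator}

\begin{Lemma}\label{lem:generator}
Under (G) or (I), the generator of \eqref{eq:particles} is
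\begin{equation}\label{eq:generator}
\mathcal Lf=e^{\mathcal V}\dv\big(e^{-\mathcal V}P_X[D\nabla f]\big).
\end{equation}
\end{Lemma}

\begin{proof}
For a constant matrix $B$, the tangent field $X\mapsto P_X[B]$ has divergence $\langle B,h(X)\rangle_\F$, where the normal vector $h$ is the trace of the second fundamental form. It is known that $h=0$ \cite{bch,kozhasov}, and we recall a short reason. The isometry $Z\mapsto(P_U-P_U^\perp)Z$ preserves $\Mk$, fixes $X$ and acts as $-1$ on the normal space at $X$. Hence $h(X)=-h(X)$.

The fields $F_{iq}=P_X[b_qe_i^\top]$ are therefore divergence free. Since $\nabla f$ is tangent,
\begin{equation}\label{eq:second}
\frac12\sum_{i,q}F_{iq}F_{iq}f
=\dv\Big(\frac12\sum_{i,q}\langle b_qe_i^\top,\nabla f\rangle_\F\,F_{iq}\Big)
=\dv\big(P_X[D\nabla f]\big).
\end{equation}
Next, $\nabla\mathcal V=P_X[G]$, and we claim that $P_X[DG]=P_X[D\nabla\mathcal V]$. Under (I) this holds because $D$ is scalar. Under (G) we have $G=\Sigma^{-1}X=GP_Y$, so $G$ is already tangent. The drift thus contributes $-\langle\nabla\mathcal V,D\nabla f\rangle_\F$. Adding this to \eqref{eq:second} gives \eqref{eq:generator}.
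\end{proof}

\begin{Remark}[Isotropic noise]
If $D$ is scalar, \eqref{eq:second} vanishes on the linear functions $f=\langle B,\cdot\rangle_\F$. The It\^o correction of \eqref{eq:particles} is then zero. In this case our results also apply to \eqref{eq:particles} read as an It\^o equation.
\end{Remark}

\subsection{The volume element}

Let $\dd U$ and $\dd Q$ be the uniform probability measures on the matrices with orthonormal rows in $\R^{k\times d}$ and $\R^{k\times M}$. Let $\dd Z$ and $\dd Y$ be the Lebesgue measures on $\R^{d\times k}$ and $\R^{k\times M}$. The following change of variables is classical.

\begin{Lemma}\label{lem:volume}
There are $c_1,c_2>0$ such that, for all measurable $f\ge0$,
\begin{align}
\int_{\Mk}f\,\dd\mathrm{vol}&=c_1\iint f(ZQ)\det(Z^\top Z)^{(M-k)/2}\,\dd Z\,\dd Q\label{eq:volZ}\\
&=c_2\iint f(U^\top Y)\det(YY^\top)^{(d-k)/2}\,\dd Y\,\dd U.\label{eq:volY}
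\end{align}
\end{Lemma}

\begin{proof}
Map $X$ to its row space. The fiber over the row space of $Q$ is parametrized isometrically by $Z\mapsto ZQ$, with $Z$ of full rank. Complete $Q$ to an orthogonal matrix by rows $Q_\perp$. The tangent vectors at $ZQ$ orthogonal to the fiber are $ZKQ_\perp$, with $K\in\R^{k\times(M-k)}$. Such a vector has norm $\|ZK\|_\F$ and moves the row space with velocity $K$. The normal Jacobian is thus $\det(Z^\top Z)^{-(M-k)/2}$, and the coarea formula gives \eqref{eq:volZ}. Transposition gives \eqref{eq:volY}.
\end{proof}

\subsection{Global existence and convergence}

\begin{Theorem}\label{thm:gibbs}
Assume (G) or (I), $k<d$ and $M\ge k+2$. For every $X_0\in\Mk$, the solution of \eqref{eq:particles} almost surely exists in $\Mk$ for all times. It is reversible with respect to the probability measure
\[
\mu_M(\dd X)\ \propto\ e^{-\mathcal V(X)}\,\mathrm{vol}(\dd X),
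\]
and its law converges to $\mu_M$ in total variation as $t\to\infty$. In particular, $\mu_M$ is the only invariant law, and it does not depend on $D$.
\end{Theorem}

\begin{proof}
In both cases $\mathcal V(X)\ge\alpha\|X\|_\F-M\alpha'$ for some $\alpha,\alpha'>0$. By \eqref{eq:volZ}, $\mu_M$ is well defined. Let $\sigma_k$ denote the $k$-th singular value. Since $M-k\ge2$,
\[
\det(Z^\top Z)^{(M-k)/2}\le\sigma_k(Z)^2\,\|Z\|_\F^{k(M-k)-2}.
\]
Hence $\int\sigma_k^{-2}\,\dd\mu_M<\infty$, and so $\mu_M(\sigma_k\le2r)=o(r^2)$ as $r\to0$.

By Lemma \ref{lem:generator}, $\mathcal L$ is the weighted Laplacian on $\Mk$ for the measure $\mu_M$ and the metric whose inverse is $P_XDP_X$. The solution, killed when it leaves all compact sets, therefore has a smooth, strictly positive, symmetric transition density with respect to $\mu_M$ \cite[Chapters 7--8]{grigoryan}. Its Dirichlet form is the closure, from $C_c^\infty(\Mk)$, of
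\[
\mathcal E(f)=\int\langle\nabla f,D\nabla f\rangle_\F\,\dd\mu_M .
\]
We use the following criterion \cite[Section 1.6]{fot}: if the domain of $\mathcal E$ contains functions converging to $1$ almost everywhere with energies tending to $0$, then the form is recurrent, and hence conservative.

Let $\varphi(s)=\min\{1,(s-1)_+\}$ and
\[
\chi_r(X)=\varphi\big(\sigma_k(X)/r\big)\,\big(1-\varphi(r\|X\|_\F)\big).
\]
This function is Lipschitz, has compact support in $\Mk$, and tends to $1$ pointwise as $r\to0$. Since $\sigma_k$ is $1$-Lipschitz, $\|\nabla\chi_r\|_\F\le r^{-1}\mathbf 1_{\{\sigma_k\le2r\}}+r$ almost everywhere. Thus $\mathcal E(\chi_r)\to0$, and the criterion applies.

The probability of surviving until time $t$ is therefore $1$ for almost every starting point. It is a smooth function of the starting point, so it equals $1$ everywhere. Symmetry of the density now gives reversibility. All transition probabilities are equivalent to $\mu_M$, so Doob's theorem \cite{kulik} gives convergence in total variation from every $X_0$.
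\end{proof}

\subsection{Large ensembles in fixed dimension}

\begin{Corollary}\label{cor:gauss}
Assume (G). A sample of $\mu_M$ can be written $X=U^\top Y$, where $U$ has density proportional to $\det(U\Sigma^{-1}U^\top)^{-(M+d-k)/2}$. Given $U$, the matrix $YY^\top$ is Wishart with $M+d-k$ degrees of freedom and scale $(U\Sigma^{-1}U^\top)^{-1}$. If $\Sigma$ is fixed and $\lambda_k>\lambda_{k+1}$, then $XX^\top/M\to P_*\Sigma$ in probability as $M\to\infty$.
\end{Corollary}

\begin{proof}
The map $Y\mapsto YY^\top$ sends $\dd Y$ to a multiple of $\det(S)^{(M-k-1)/2}\dd S$ on the positive definite matrices \cite[Chapter 2]{muirhead}. Inserting this in \eqref{eq:volY} gives the first two claims.

In the basis $(v_j)$, the Cauchy--Binet formula writes $\det(U\Sigma^{-1}U^\top)$ as a convex combination of the products $\prod_{j\in J}\lambda_j^{-1}$, $|J|=k$. The weights are the squared minors of $U$. The determinant is therefore minimal exactly when $P_U=P_*$, and Laplace's method gives $P_U\to P_*$. The law of large numbers for Wishart matrices completes the proof.
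\end{proof}

\begin{Remark}[Comparison with the It\^o and Gramian formulations]
Under (G), with $C_Y=\E[YY^\top]$, the basis equations of \cite{knz} and of \cite{cao,further} are, respectively,
\[
\dot U=-U\Sigma^{-1}DP_U^\perp,\qquad \dot U=(-U\Sigma^{-1}+2C_Y^{-1}U)DP_U^\perp .
\]
Consider the principal component truncation of the true equilibrium: $U$ has rows $v_1^\top,\dots,v_k^\top$ and $C_Y=\diag(\lambda_1,\dots,\lambda_k)$. The two velocities are then $-C_Y^{-1}UDP_*^\perp$ and $+C_Y^{-1}UDP_*^\perp$. Unless $P_*DP_*^\perp=0$, both formulations leave this state. When $\lambda_k>\lambda_{k+1}$, the Gramian of the Stratonovich system converges to that of this state for every $D$, as $t\to\infty$ and then $M\to\infty$.
\end{Remark}

For a general potential, the selected subspace is determined by the sections of the density. For a $k$-dimensional subspace $E\subset\R^d$, set $\mathcal S(E)=\int_Ee^{-V}$.

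\begin{Proposition}\label{prop:section}
Fix $d$, $k$ and $V$ as in (G) or (I). For every open neighborhood $\mathcal O$ of the set of maximizers of $\mathcal S$, the probability $\mu_M(\operatorname{Ran}X\notin\mathcal O)$ tends to zero exponentially fast in $M$.
\end{Proposition}

\begin{proof}
By \eqref{eq:volY}, the density of $E=\operatorname{Ran}X$ on the Grassmannian is proportional to $\mathcal S(E)^M\rho_M(E)$, where
\[
\rho_M(E)=\E\det(YY^\top/M)^{(d-k)/2}.
\]
In this expectation the columns of $Y$ are independent, with density $e^{-V(U^\top y)}/\mathcal S(E)$. By dominated convergence, $\mathcal S$ is continuous and positive, and all moments of this density are continuous in $U$. By compactness, each moment is bounded uniformly in $U$, and the second-moment matrix is uniformly positive definite.

Jensen's inequality then bounds $\rho_M$ above, and Chebyshev's inequality bounds it away from zero for large $M$, both uniformly in $E$ and $M$. Outside $\mathcal O$, the supremum of $\mathcal S$ is strictly smaller than its infimum on a small ball around a maximizer. Comparing the masses of these two sets proves the claim.
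\end{proof}

\begin{Remark}[A non-Gaussian counterexample]
Let $d=2$, $k=1$ and
\[
V(x)=\tfrac12|x|^2+x_2^2\big(\beta+R\,\psi(x_1)\big),\qquad \beta,R>0,
\]
where $\psi\ge0$ is smooth, even, and vanishes exactly on $[-\beta,\beta]$. The unique maximizer of $\mathcal S$ is the $x_1$-axis. The true covariance is diagonal. As $R\to\infty$, the variance of $x_1$ tends to a limit at most $\beta^2$, and that of $x_2$ tends to $1/(1+2\beta)$. For small $\beta$ and large $R$, large ensembles therefore align with the direction of \emph{least} variance.
\end{Remark}

\section{Equilibrium: the particle threshold}\label{sec:threshold}

We now assume (G) and allow $d$, $M$ and $\Sigma$ to be arbitrary. After stating the result, we prove it in three steps. We bound the normalizing constant from below, compare the Gibbs law with a product measure, and transfer concentration from the latter to the former.

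\subsection{The threshold}

Put $\nu=M-k$ and
\[
\tau(z)=\sum_{j>k}\frac{\lambda_j}{z-\lambda_j}\quad(z>\lambda_{k+1}),\qquad\tau(\lambda_{k+1})=+\infty .
\]
Let $\zeta>\lambda_{k+1}$ be the unique solution of $\tau(\zeta)=\nu$. For $i\le k$ define
\[
\zeta_i=\max\{\lambda_i,\zeta\},\qquad s_i=\frac{\tau(\zeta_i)}{\nu}=\min\Big\{1,\frac{\tau(\lambda_i)}{\nu}\Big\}.
\]
Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_k$ be the nonzero eigenvalues of the empirical Gramian $XX^\top/M$.

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume (G), let $x\ge0$, and suppose that
\[
\varepsilon:=C\sqrt{\frac{k^2\log M+x}{M}}\le\frac12 .
\]
With $\mu_M$-probability at least $1-e^{-x}$, the following hold for all $i\le k$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] $|\widehat\lambda_i/\zeta_i-1|\le\varepsilon$.
\item[(ii)] If $\lambda_k\ge(1+\delta)\lambda_{k+1}$, then
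\[
\Big|\,\|P_*^\perp P_U\|_\F-(s_1+\dots+s_k)^{1/2}\Big|\le\varepsilon\sqrt{k/\delta}.
\]
\item[(iii)] If $\lambda_i\ge(1+\delta)\lambda_{i+1}$ and, when $i>1$, also $\lambda_{i-1}\ge(1+\delta)\lambda_i$, then
\[
\Big|\,|P_Uv_i|^2-\Big(1-\frac{\tau(\lambda_i)}{M-k}\Big)_+\Big|\le\frac{\varepsilon}{\sqrt\delta}.
\]
\end{enumerate}
\end{Theorem}

Up to the stated errors, the picture is as follows. If $M-k>\tau(\lambda_i)$, the $i$-th eigenvalue is correct and a fraction $1-s_i$ of $v_i$ is captured. Otherwise $v_i$ is lost, and the eigenvalue is replaced by the spurious value $\zeta$. The mechanism resembles condensation in the ideal Bose gas: the discarded modes absorb up to $\tau(\lambda_i)$ particles, and only the excess goes to $v_i$.

In the proof, $n=\nu/2$, the $g_j$ are independent standard Gaussians, and $c>0$ and all implied constants are absolute. Taking $C$ large ensures that $n\ge4$ and $n-2\ge M/4$. We work in the basis $(v_j)$, so that $\Sigma$ is diagonal. We also set
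\[
K(z)=\prod_{j>k}(1-\lambda_j/z)^{-1/2},\qquad w_{ji}=\frac{\lambda_j}{\zeta_i-\lambda_j}\quad(i\le k<j),
\]
so that $\sum_{j>k}w_{ji}=\nu s_i$.

By \eqref{eq:volZ}, the law of $XX^\top$ under $\mu_M$ is that of $ZZ^\top$, where $Z\in\R^{d\times k}$ has law
\begin{equation}\label{eq:Q}
\mathbb Q=\frac{\det(Z^\top Z)^n}{J}\,\Prob_0,\qquad J=\E_0\det(Z^\top Z)^n .
\end{equation}
Here $\Prob_0$ is the law of $Z=\Sigma^{1/2}\Gamma$, with $\Gamma$ a standard Gaussian matrix. All quantities in Theorem \ref{thm:main} are functions of $ZZ^\top$.

\subsection{The normalizing constant}

\begin{Lemma}\label{lem:chi}
Let $T=\sum_jw_jg_j^2$ be a finite sum with $0\le w_j\le w$.
\begin{enumerate}
\item[(a)] For $y>0$, $\ \Prob\big(|\sqrt T-\sqrt{\E T}|>\sqrt w\,(1+\sqrt{2y})\big)\le2e^{-y}$.
\item[(b)] If $\E T=2n$ with $n\ge4$, then $\Prob(2n-4\le T\le2n)\ge c/n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
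(a) The function $\sqrt T$ is $\sqrt w$-Lipschitz in $(g_j)$. Gaussian concentration bounds its deviation from $\E\sqrt T$, and the Gaussian Poincar\'e inequality gives $0\le\sqrt{\E T}-\E\sqrt T\le\sqrt w$; see \cite{blm}.

(b) Let $\xi=T-\E T$. Then $\E\xi^2=2\sum w_j^2$ and
\[
\E\xi^4=3(\E\xi^2)^2+48\sum w_j^4\le15(\E\xi^2)^2 .
\]
H\"older's inequality gives $(\E|\xi|)^2\ge\E\xi^2/15$. Since $\E\xi_\pm=\frac12\E|\xi|$, the Cauchy--Schwarz inequality yields $\Prob(\pm\xi>0)\ge1/60$.

Set $H(r)=\Prob(T\le2nr^2)$ for $r>0$. Then $1/60\le H(1)\le59/60$, and $H(11)\ge120/121$ by Markov's inequality. The set of $(g,r)$ with $\sqrt T\le r\sqrt{2n}$ is convex, so $H$ is log-concave by Pr\'ekopa's theorem on marginals of log-concave functions \cite{prekopa}. Hence
\[
\log\frac{H(1)}{H(1-1/n)}\ge\frac1{10n}\log\frac{H(11)}{H(1)}\ge\frac cn .
\]
It follows that $H(1)-H(1-1/n)\ge c/n$, with a smaller $c$. Finally, $2n(1-1/n)^2\ge2n-4$.
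\end{proof}

\begin{Lemma}\label{lem:J}
For $n\ge4$,
\[
J\ge\prod_{i=1}^k\Big[c\,n^{-3/2}\Big(\frac{\nu\zeta_i}{e}\Big)^nK(\zeta_i)\Big].
\]
\end{Lemma}

\begin{proof}
We condition on the columns one at a time, as in \cite{gh,husson}. Let $\Gamma_i$ be the $i$-th column of $\Gamma$, and let $\Pi_i$ project onto the orthogonal complement of the first $i-1$ columns of $Z$. Then
\[
\det(Z^\top Z)=\prod_{i=1}^k\Gamma_i^\top\Sigma^{1/2}\Pi_i\Sigma^{1/2}\Gamma_i .
\]
The matrix $\Sigma^{1/2}\Pi_i\Sigma^{1/2}$ is positive semidefinite and differs from $\Sigma$ by rank $i-1$. By Weyl's inequalities, its largest $d-i+1$ eigenvalues are at least $\lambda_i,\dots,\lambda_d$, respectively. Integrating over $\Gamma_k,\dots,\Gamma_1$ in turn gives $J\ge\prod_iJ_i$, where
\[
J_i=\E\Big(\lambda_ig_0^2+\sum_{j>k}\lambda_jg_j^2\Big)^n .
\]
Let $T=\sum_{j>k}w_{ji}g_j^2$. Rescaling $g_j$ by $(1-\lambda_j/\zeta_i)^{-1/2}$ for $j>k$, we get
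\begin{equation}\label{eq:tilt}
J_i=\zeta_i^nK(\zeta_i)\,\E\Big[\Big(\frac{\lambda_i}{\zeta_i}g_0^2+T\Big)^ne^{-T/2}\Big].
\end{equation}
It remains to bound the last expectation below by $c\,n^{-3/2}(2n/e)^n$.

Suppose first that $\lambda_i<\zeta$, so that $\E T=2n$. On the event $2n-4\le T\le2n$,
\[
T^ne^{-T/2}\ge(1-2/n)^n(2n/e)^n\ge\tfrac1{16}(2n/e)^n .
\]
We drop the term $g_0^2$ and apply Lemma \ref{lem:chi}(b).

Suppose now that $\lambda_i\ge\zeta$. Then $\zeta_i=\lambda_i$ and $\E T\le2n$. By Markov's inequality, $\Prob(T<2n+1)\ge1/(2n+1)$. The variable $g_0^2$ has density $e^{-u/2}/\sqrt{2\pi u}$. On the event $T<2n+1$, we keep only the values of $u$ with $2n+1\le u+T\le2n+2$. The expectation in \eqref{eq:tilt} is then at least
\[
\frac{(2n)^ne^{-n-1}}{(2n+1)\sqrt{2\pi(2n+2)}},
\]
as required.
\end{proof}

\subsection{Comparison with a product measure}

Multiplying $Z$ on the right by an orthogonal matrix changes neither $ZZ^\top$ nor $\det(Z^\top Z)$. We choose this matrix, as a function of the first $k$ rows, to make the top $k\times k$ block lower triangular with positive diagonal. We keep the notation $Z$, $\Prob_0$, $\mathbb Q$ for the result, so \eqref{eq:Q} still holds with the same $J$.

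By Bartlett's decomposition \cite[Chapter 3]{muirhead}, the entries of $Z$ are independent under $\Prob_0$, with
\[
Z_{ji}=0\ \ (j<i),\qquad Z_{ii}^2/\lambda_i\sim\chi^2_{k-i+1},\qquad Z_{ji}\sim\mathcal N(0,\lambda_j)\ \ (j>i).
\]
The point of this choice is that the $i$-th column only involves variances $\lambda_j\le\zeta_i$. Let $\Lambda=\diag(\zeta_1,\dots,\zeta_k)$ and write
\[
Z(\nu\Lambda)^{-1/2}=\begin{pmatrix}L\\ B\end{pmatrix},\qquad N=L^\top L+B^\top B,
\]
where $L\in\R^{k\times k}$ is lower triangular and the rows of $B$ are indexed by $j>k$. Define
\[
\mathcal I=\Tr N-\log\det N-k\ge0,\qquad\Theta=(n-1)\|L\|_\F^2+n\|B\|_\F^2,
\]
and let $\Prob_1=e^\Theta\,\Prob_0/\E_0e^\Theta$.

\begin{Proposition}\label{prop:compare}
Let $n\ge4$. Under $\Prob_1$ the entries of $L$ and $B$ are independent, and
\begin{equation}\label{eq:variances}
\sqrt\nu\,B_{ji}\sim\mathcal N(0,w_{ji}),\qquad
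\sqrt\nu\,L_{ji}\sim\mathcal N\Big(0,\frac{\lambda_j}{\zeta_i-(1-1/n)\lambda_j}\Big)\quad(j>i).
\end{equation}
Moreover, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:compare}
\frac{\dd\mathbb Q}{\dd\Prob_1}\le M^{C_0k^2}e^{-(n-2)\mathcal I}.
\end{equation}
\end{Proposition}

\begin{proof}
The exponent $\Theta$ is the sum of the terms $Z_{ji}^2/(2\zeta_i)$, with an extra factor $1-1/n$ when $j\le k$. This gives independence and \eqref{eq:variances}.

The lower block contributes $\prod_iK(\zeta_i)$ to $\E_0e^\Theta$. An entry of the top block with $Z_{ji}^2/\lambda_j\sim\chi^2_p$ contributes
\[
\big(1-(1-1/n)\lambda_j/\zeta_i\big)^{-p/2}\le n^{p/2}.
\]
These degrees of freedom $p$ add up to $k^2$. Therefore
\begin{equation}\label{eq:mass}
\E_0e^\Theta\le n^{k^2/2}\prod_iK(\zeta_i).
\end{equation}
Since $\log u\le u/2$, we have $\|L\|_\F^2\le\Tr N\le2\mathcal I+2k$. Using $n\Tr N=\Theta+\|L\|_\F^2$, we obtain
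\begin{equation}\label{eq:det}
\det(Z^\top Z)^n=e^{n\Tr N-n\mathcal I}\prod_i\Big(\frac{\nu\zeta_i}e\Big)^n
\le e^{\Theta+2k-(n-2)\mathcal I}\prod_i\Big(\frac{\nu\zeta_i}e\Big)^n .
\end{equation}
Now $\dd\mathbb Q/\dd\Prob_1=\det(Z^\top Z)^ne^{-\Theta}\,\E_0[e^\Theta]/J$. Insert \eqref{eq:mass}, \eqref{eq:det} and Lemma \ref{lem:J}. Every factor that depends on the spectrum cancels, and
\[
\frac{\dd\mathbb Q}{\dd\Prob_1}\le e^{2k}\,n^{k^2/2}\,(n^{3/2}/c)^k\,e^{-(n-2)\mathcal I}.
\]
This implies \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Set
\[
y=C_0k^2\log M+x+\log(7k),\qquad\eta=\sqrt{y/M}.
\]
Then $k/M\le\eta^2$ and $\eta=O(\varepsilon/C)$. In particular, $\eta\le1/8$ when $C$ is large. It suffices to prove the three estimates with $O(\eta)$ in place of $\varepsilon$. For $i\le k$ define $t_i,r_i\ge0$ by
\[
t_i^2=\sum_{j>k}B_{ji}^2,\qquad r_i^2=\sum_{l<i}L_{il}^2+\sum_{i<j\le k}L_{ji}^2 .
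\]
Under $\Prob_1$, each of the $2k+1$ variables $\nu\|B\|_\F^2$, $\nu t_i^2$, $\nu r_i^2$ has the form considered in Lemma \ref{lem:chi}. We discard the $2k+1$ exceptional events of Lemma \ref{lem:chi}(a), with $w$ the largest weight in each sum. We also discard the event $(n-2)\mathcal I>y$. By \eqref{eq:compare}, the total $\mathbb Q$-probability removed is at most
\[
(4k+3)M^{C_0k^2}e^{-y}\le e^{-x}.
\]
On the remaining event $\mathcal I\le4\eta^2$. Since $u-1-\log u\ge\frac14\min\{(u-1)^2,1\}$ for $u>0$, we get
\begin{equation}\label{eq:N}
(1-4\eta)I\preceq N\preceq(1+4\eta)I .
\end{equation}

\emph{(i)} By \eqref{eq:N}, $(1-4\eta)\nu\Lambda\preceq Z^\top Z\preceq(1+4\eta)\nu\Lambda$. The min--max principle and $\nu/M=1-O(\eta^2)$ give the claim.

\emph{(ii)} The projector onto the range of $Z$ is
\begin{equation}\label{eq:PU}
P_U=\begin{pmatrix}L\\ B\end{pmatrix}N^{-1}\begin{pmatrix}L\\ B\end{pmatrix}^{\!\top}.
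\end{equation}
Thus $\|P_*^\perp P_U\|_\F^2=\Tr(BN^{-1}B^\top)$. By \eqref{eq:N} and $\|B\|_\F^2\le\Tr N\le2k$,
\[
\|P_*^\perp P_U\|_\F=\|B\|_\F+O(\eta\sqrt k).
\]
The gap condition gives $w_{ji}\le\lambda_{k+1}/(\lambda_k-\lambda_{k+1})\le1/\delta$. The mean of $\nu\|B\|_\F^2$ under $\Prob_1$ is $\nu\sum_is_i$. Hence $\|B\|_\F=(\sum_is_i)^{1/2}+O(\eta/\sqrt\delta)$ on the retained event, which proves (ii).

\emph{(iii)} We may assume $\eta\le\sqrt\delta$, since the left-hand side of (iii) is at most $1$. By \eqref{eq:variances} and the two gap conditions, all weights in $\nu t_i^2$ and $\nu r_i^2$ are at most $1/\delta$. The second sum has $k-1$ terms. Therefore
\[
t_i=\sqrt{s_i}+O(\eta/\sqrt\delta),\qquad r_i=O(\eta/\sqrt\delta).
\]
The $i$-th row and the $i$-th column of $L$ share the entry $L_{ii}$. Their squared norms thus differ by at most $r_i^2$, and that of the column is $N_{ii}-t_i^2$. By \eqref{eq:N} and \eqref{eq:PU},
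\[
|P_Uv_i|^2=(1+O(\eta))\sum_{l\le i}L_{il}^2=1-s_i+O(\eta/\sqrt\delta).
\]
This completes the proof.\qed

\subsection{How many particles are needed}

\begin{Corollary}\label{cor:consistent}
Fix $k$ and $\delta\in(0,1]$. Consider any sequence of problems satisfying (G) and $\lambda_k\ge(1+\delta)\lambda_{k+1}$, with $M\to\infty$. At equilibrium, $\|P_U-P_*\|_\F\to0$ in probability if and only if
\[
\frac1{M\lambda_k}\sum_{j>k}\lambda_j\to0 .
\]
\end{Corollary}

\begin{proof}
We have $\|P_U-P_*\|_\F^2=2\|P_*^\perp P_U\|_\F^2$ and $s_k\le\sum_is_i\le ks_k$. By Theorem \ref{thm:main}(ii) with $x=\log M$, convergence is equivalent to $\tau(\lambda_k)/M\to0$. The ratio of $\tau(\lambda_k)$ to $\sum_{j>k}\lambda_j/\lambda_k$ lies between $1$ and $1+1/\delta$.
\end{proof}

\begin{Remark}[Stochastic heat equation]
Take $\dd u=\Delta u\,\dd t+\sqrt2\,\dd W$ on the unit cube of $\R^p$, with Dirichlet conditions and space-time white noise. Truncate it to the Fourier modes $\omega\in\{1,\dots,R\}^p$ and let $k=1$. Then
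\[
\tau(\lambda_1)=\sum_{\omega\ne(1,\dots,1)}\frac{p}{|\omega|^2-p},
\]
which is of order $1$, $\log R$ and $R$ for $p=1,2,3$. In two and three space dimensions, refining the discretization too far for a given large ensemble makes it lose even the leading mode.
\end{Remark}

\begin{Corollary}\label{cor:spike}
Assume (G) with $\lambda_i=1+\ell_i$ for fixed $\ell_1>\dots>\ell_k>0$, and $\lambda_j=1$ for $j>k$. Let $M\to\infty$ with $d/M\to\gamma\in(0,\infty)$. At equilibrium, for each $i\le k$,
\[
\widehat\lambda_i\to1+\max\{\ell_i,\gamma\},\qquad|P_Uv_i|^2\to(1-\gamma/\ell_i)_+
\]
in probability.
\end{Corollary}

\begin{proof}
Here $\tau(z)=(d-k)/(z-1)$, so $\zeta\to1+\gamma$ and $\tau(\lambda_i)/\nu\to\gamma/\ell_i$. Apply Theorem \ref{thm:main}(i) and (iii) with $x=\log M$.
\end{proof}

\begin{Remark}[Comparison with the full-order ensemble]
Let $k=1$ and $\ell=\ell_1$. Without projection, the equilibrium ensemble consists of $M$ independent samples of $\mathcal N(0,\Sigma)$. Its leading empirical eigenvector undergoes the Baik--Ben Arous--P\'ech\'e transition \cite{bbp}, and the limit of its squared overlap with $v_1$ is known \cite{paul,bgn}. That limit and the one in Corollary \ref{cor:spike} are
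\[
\frac{(1-\gamma/\ell^2)_+}{1+\gamma/\ell}\quad\text{(full order)},\qquad
\frac{(1-\gamma^2/\ell^2)_+}{1+\gamma/\ell}\quad\text{(low rank)}.
\]
Unless both vanish, the low-rank value is the larger one for $\gamma<1$ and the smaller one for $\gamma>1$. For $\gamma<\ell\le\sqrt\gamma$, the low-rank ensemble detects a direction that the leading eigenvector of exact samples misses. This does not contradict statistical lower bounds, because the dynamics has access to $\Sigma$ through its drift. For $\sqrt\gamma<\ell\le\gamma$, the projection destroys a direction that the full-order ensemble still detects.
\end{Remark}

\section*{Conclusion}

Under (G) or (I), the Stratonovich particle system of \cite{further} has an explicit equilibrium for every $M\ge k+2$. In the Gaussian case with a gap after $\lambda_k$, large ensembles recover the principal component truncation for every non-degenerate noise, which the It\^o and Gramian formulations do not. Theorem \ref{thm:main} gives the number of particles at which each separated component appears. For non-Gaussian potentials with isotropic noise, large ensembles select a section of largest mass, which can be far from the principal subspace.

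Two questions remain open. We have no quantitative bound on the time needed to reach equilibrium. Also, when $V$ is not quadratic and $D$ is not scalar, the drift of \eqref{eq:particles} contains the additional term $-P_X[D(G-P_X[G])]$, and our argument does not identify an invariant law.

\end{document}
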